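# Theory of Fertility Windows and Optimal Searchable Subspaces for IBM Model 3

Claude

*Autonomous unpublished manuscript*

## Abstract

*Viterbi Alignment* for IBM Model 3 is **NP**-hard, but it can be solved exactly on certain subspaces of alignments. We determine how large such a subspace can be when it is fixed independently of the model tables and the target length $l$ is at most linear in the source length $m$. A *window* confines each fertility to three consecutive values and can be searched by weighted matching. Unless $\mathbf{NP}\subseteq\mathbf{P/poly}$, no polynomial time searchable subspace exceeds the best window by an exponential factor at all large lengths. This holds for cardinality and for every other weighting that depends only on fertilities. For $l=m$, it gives the optimal size $m!\,(1+\sqrt2)^m$ and the optimal number $(4^{4/3}/3)^m$ of subspaces in a cover of the solution space, up to subexponential factors. We also prove a dichotomy for fertility tables. If an explicit condition holds, a local search over subspaces finds the true Viterbi alignment in polynomial time. Every table that violates the condition makes the problem **NP**-hard.

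## 1 Introduction

The IBM models of Statistical Machine Translation relate a source sentence $\mathbf f$ of length $m$ to a target sentence $\mathbf e$ of length $l$ through a hidden alignment [Brown *et al.*, 1993]. Training and using these models leads to the problem

$$\mathbf a^*=\underset{\mathbf a}{\operatorname{argmax}}\ Pr(\mathbf f,\mathbf a\mid\mathbf e)\qquad(\textbf{Viterbi Alignment}).$$

For Model 3 this problem is **NP**-hard [Udupa and Maji, 2006], even with fertilities at most three [Fleming *et al.*, 2015]. Integer programming solves it without a polynomial time guarantee [Ravi and Knight, 2010], [Schoenemann, 2010]. Flow methods apply to alignment with convex fertility costs [Lacoste-Julien *et al.*, 2006].

[Udupa and Maji, 2005] proposed to optimize exactly over a large subspace and to move between subspaces by local search. Each of their subspaces comes from a *generator*, an ordering of the source words, and contains $2^{O(m+l)}$ of the $(l+1)^m$ alignments. They proved that polynomially many generators do not cover the solution space, and they had no polynomial bound on the number of iterations. Their work raises three questions. How large can an exactly searchable subspace be? How many are needed to cover the solution space? When can local search reach the global optimum in polynomial time?

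The first question has been studied for the travelling salesman problem [Deineko and Woeginger, 2000], [Gutin and Yeo, 2003]. In mechanism design, shattering arguments show that optimization over a rich set of allocations is hard [Papadimitriou *et al.*, 2008], [Daniely *et al.*, 2015]. Model 3 requires a finer scale. For $l=m$, the $m!$ one-to-one alignments are easy to search and are already within a factor $2^{O(m)}$ of the whole space. The task is therefore to find the exact base of an exponential.

In this paper we answer the three questions for Model 3. The first two answers concern subspaces that are independent of the tables, with $l=O(m)$, and assume $\mathbf{NP}\not\subseteq\mathbf{P/poly}$. Our main theorem says that no searchable subspace, whatever its structure or search algorithm, is exponentially heavier than the heaviest *fertility window* at all large lengths. One theorem covers every weighting that depends only on fertilities.

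- The uniform weighting gives the optimal size. For $l=m$, a fraction of about $0.888^m$ of all alignments can be searched exactly, and the base cannot be raised. A generator reaches a fraction $m^{-(1-o(1))m}$.
- A second weighting gives the optimal size of a cover, $\binom{l+\lfloor m/3\rfloor}{l}$, up to subexponential factors.

The third answer is a complete classification of fertility tables into polynomial and **NP**-hard cases. It builds on the theory of general factors [Cornuéjols, 1988], [Dudycz and Paluch, 2018], [Kobayashi, 2022].

Section 2 defines windows. Section 3 gives their search algorithm, states the main theorem and derives its two consequences. Section 4 proves the main theorem, and Section 5 proves the classification.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and call its elements *words*. *Positions* are target positions. Logarithms are natural.

**Definition 1 (Alignment)** *An alignment is a map $\mathbf a:[m]\to\{0,\dots,l\}$, $j\mapsto a_j$. Position $i$ receives the set $S_i(\mathbf a)=\mathbf a^{-1}(i)$ and has fertility $\phi_i=|S_i(\mathbf a)|$.*

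**Model 3:** The probability of an alignment is

$$Pr(\mathbf f,\mathbf a\mid \mathbf e)=\prod_{i=0}^{l}F_i(\phi_i)\prod_{j=1}^m w(j,a_j).\tag{1}$$

For $i\ge1$, we have $F_i(k)=k!\,\mathtt n(k|e_i)$ and $w(j,i)=\mathtt t(f_j|e_i)\,\mathtt d(j|i,l,m)$. For the null position, $F_0(k)=\binom{m-k}{k}\mathtt p_0^{m-2k}\mathtt p_1^k$ and $w(j,0)=\mathtt t(f_j|\mathtt{NULL})$. The tables are part of the input, as rational numbers in binary. Since $F_0(k)=0$ for $k>m/2$, the solution space $\mathcal U$ is the set of alignments with $\phi_0\le m/2$.

In Sections 3.2 and 4, $l=l(m)$ satisfies $1\le l\le\lambda m$ for a constant $\lambda$.

**Definition 2 (Searchable subspace)** *A sequence of nonempty sets $\mathcal A_m\subseteq\mathcal U$ is searchable if a polynomial time algorithm maximizes (1) over $\mathcal A_m$ for all tables. The algorithm may use a polynomial length advice string that depends only on $m$.*

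Allowing advice only strengthens our impossibility results. The advice can, for example, name a generator or the centre of a neighbourhood.

**Definition 3 (Window)** *For $\mathbf c\in\{0,\dots,m\}^l$,*

$$\mathcal W_{\mathbf c}=\{\mathbf a\in\mathcal U:\ c_i\le\phi_i\le c_i+2\ \text{ for all } i\in[l]\}.$$

**Definition 4 (Symmetric weight)** *A symmetric weight is a function $\omega:\mathcal U\to\mathbb R_{\ge0}$ that depends only on the fertility vector. We put $\omega(\mathcal A)=\sum_{\mathbf a\in\mathcal A}\omega(\mathbf a)$ and $\omega^*=\max_{\mathbf c}\omega(\mathcal W_{\mathbf c})$.*

**Generators:** A generator $\mathbf g$ is an ordering of $[m]$, and $\mathbf g[k]$ denotes the set of its first $k$ words.

## 3 Framework

### 3.1 Algorithms

**Theorem 1** *For arbitrary Model 3 tables, the best alignment in a nonempty window can be found in polynomial time, using $O(m)$ weighted perfect matching computations on graphs with $O(m+l)$ vertices.*

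**Proof:** We use a gadget in the style of [Tutte, 1954]. Note that $\sum_i c_i\le m$. For each value $\phi_0\le m/2$, build the following graph.

1. There is a vertex for each word. Position $0$ has $\phi_0$ *slots*. Position $i\ge1$ has $c_i+1$ slots, one of which is called $x_i$. Word $j$ is joined to every slot of position $i$ with weight $w(j,i)$.
2. Position $i\ge1$ also has a *switch* $y_i$ and a *spare* $z_i$. The switch is joined to $x_i$ with weight $F_i(c_i)$, to $z_i$ with weight $F_i(c_i+1)$, and to each word $j$ with weight $w(j,i)F_i(c_i+2)$.
3. If the number of vertices is odd, one more spare is added. The spares form a clique with edge weights $1$.

In a perfect matching, position $i$ receives $c_i$, $c_i+1$ or $c_i+2$ words according as $y_i$ is matched to $x_i$, to $z_i$ or to a word. The product of the edge weights, times $F_0(\phi_0)$, equals (1). Conversely, every alignment of the window with this $\phi_0$ arises in this way, because the number of unused spares is even.

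Delete the edges of weight zero, take logarithms and apply the algorithm of [Edmonds, 1965]. Polynomial precision suffices, since the products being compared are rationals of polynomial length. If none of the graphs has a perfect matching, all alignments in the window have probability zero and we return any of them. ■

### 3.2 Theory of Windows

Our main theorem, proved in Section 4, is a converse to Theorem 1.

**Theorem 2** *Let $l\le\lambda m$ and $\varepsilon>0$. Let $(\mathcal A_m)$ be searchable and let $(\omega_m)$ be any sequence of symmetric weights. If*

$$\omega_m(\mathcal A_m)>e^{\varepsilon m}\,\omega_m^*$$

*for all sufficiently large $m$, then $\mathbf{NP}\subseteq\mathbf{P/poly}$.*

To obtain the optimal size, define

$$Q_c(z)=\sum_{k=c}^{c+2}\frac{z^k}{k!},\qquad Q(z)=\max_{c\ge0}Q_c(z),\qquad R(m,l)=m!\,\min_{z>0}\frac{Q(z)^l}{z^m}.$$

**Theorem 3** *Let $m/\lambda\le l\le\lambda m$. Some window has $\Omega(R(m,l)/\sqrt m)$ alignments. Unless $\mathbf{NP}\subseteq\mathbf{P/poly}$, there is no $\varepsilon>0$ and searchable sequence with $|\mathcal A_m|\ge e^{\varepsilon m}R(m,l)$ for all large $m$. Moreover, $R(m,m)=m!\,(1+\sqrt2)^m$.*

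**Proof:** The difference $Q_{c+1}(z)-Q_c(z)$ has the sign of $z^3-(c+1)(c+2)(c+3)$. Hence $Q(z)$ is attained by one value of $c$ or by two consecutive values.

Let $\xi_c$ take the value $k\in\{c,c+1,c+2\}$ with probability proportional to $z^k/k!$. Its mean is $d\log Q_c/d\log z$. For the maximizing $c$, this mean tends to $0$ as $z\to0$ and to infinity as $z\to\infty$. So the minimum defining $R$ is attained in a compact subset of $(0,\infty)$ that depends only on $\lambda$. Fix a minimizer $z$. By the one-sided derivative conditions, $m/l$ lies between the means for the maximizing values of $c$.

Exponential generating functions give, for every $\mathbf c$,

$$|\mathcal W_{\mathbf c}|\le m!\,z^{-m}e^z\prod_iQ_{c_i}(z)=O(R).$$

The impossibility statement now follows from Theorem 2 with $\omega\equiv1$.

For the construction, choose each $c_i$ among the maximizing values so that $\sum_i\mathbb E\,\xi_{c_i}=m+O(1)$. The number of alignments in $\mathcal W_{\mathbf c}$ with $\phi_0=0$ is $R\cdot\Pr(\sum_i\xi_{c_i}=m)$, where the summands are independent. By the local limit theorem, this probability is $\Omega(m^{-1/2})$.

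For $l=m$, take $z=\sqrt2$. There $Q=Q_0=2+\sqrt2$ and $\mathbb E\,\xi_0=1$. Since $\log Q$ is convex in $\log z$, this $z$ is a minimizer. ■

For $l=m$, the searchable fraction is thus $((1+\sqrt2)/e)^m=(0.888\ldots)^m$, up to polynomial factors. The next theorem extends the covering lemma of [Udupa and Maji, 2005, Lemma 4] to all searchable subspaces, conditionally, and gives the exact exponential rate.

**Theorem 4** *Let $l\le\lambda m$ and $C=\binom{l+\lfloor m/3\rfloor}{l}$. The space $\mathcal U$ is covered by $C$ windows. Suppose that, for some $\varepsilon>0$ and all large $m$, it is covered by at most $e^{-\varepsilon m}C$ subspaces, all searched by one polynomial time algorithm with polynomial advice for each subspace. Then $\mathbf{NP}\subseteq\mathbf{P/poly}$.*

**Proof:** Let $u=\lfloor m/3\rfloor$. Every alignment lies in the window with $c_i=3\lfloor\phi_i/3\rfloor$. Since $\sum_ic_i/3\le u$, there are at most $C$ such windows.

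Now consider the fertility vectors with $\phi_0=m-3u$ and all other entries divisible by $3$. There are $\binom{l-1+u}{u}\ge C/(m+1)$ of them. Spread weight $1$ evenly over the alignments with each such vector, and give all other alignments weight $0$. A window admits at most one of these vectors, so $\omega^*\le1$. Some member of the supposed cover has weight at least $e^{\varepsilon m}/(m+1)$. Apply Theorem 2 to these members with $\varepsilon/2$. ■

For $l=m$, $C$ is $(4^{4/3}/3)^m=(2.116\ldots)^m$ up to polynomial factors.

## 4 Optimality of Windows

We now prove Theorem 2. We split an arbitrary subspace into subexponentially many *stable* parts. Each part is either *narrow*, and then not much heavier than a window, or *wide*. A wide stable part lets the search algorithm solve an **NP**-hard problem.

Fix a constant integer $K\ge3$ with

$$(2\log K+5\lambda)/K\le\varepsilon/2.\tag{2}$$

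We only use lengths $m=N^4$, where $N$ is a large integer. We may assume $l\ge N^2$. Otherwise $\mathcal U$ is covered by $(m+1)^l=e^{o(m)}$ windows, which contradicts the hypothesis of the theorem.

### 4.1 Stable Parts

A *cell* is a pair $(i,S)$ with $i\in[l]$, $S\subseteq[m]$ and $|S|\le K$. An alignment $\mathbf a$ *uses* this cell if $S_i(\mathbf a)=S$. Give the cell the measure

$$\nu(i,S)=\frac{1}{l\binom m{|S|}}.$$

The total measure is $K+1$. For $\mathcal B\subseteq\mathcal U$, let $V(\mathcal B)$ be the set of cells used by at least one member of $\mathcal B$. For a set $P$ of cells, let $\mathcal B[P]$ consist of the members of $\mathcal B$ that use every cell in $P$.

**Definition 5 (Stable)** *A nonempty set $\mathcal B$ is stable if $\nu\big(V(\mathcal B)\setminus V(\mathcal B[P])\big)\le1/N$ whenever $|P|\le N$ and $\mathcal B[P]\ne\emptyset$.*

The next lemma is in the spirit of the container method [Kleitman and Winston, 1982].

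**Lemma 1** *Every nonempty $\mathcal A\subseteq\mathcal U$ can be partitioned into $e^{O(\sqrt m\log m)}$ stable parts.*

**Proof:** Let $M=e^{O(N\log m)}$ be the number of sets of at most $N$ cells. We show by induction on $s\ge1$ that a nonempty set with $\nu(V)\le s/N$ splits into at most $(M+1)^{s-1}$ stable parts. For $s=1$ the set is itself stable.

Let $s>1$. As long as the remaining set $\mathcal B$ is nonempty and unstable, choose a violating $P$ and remove $\mathcal B[P]$. Each removed set has $\nu(V)\le(s-1)/N$, so the induction hypothesis applies to it. No $P$ is chosen twice, and the final remainder is stable or empty. This gives at most $M(M+1)^{s-2}+1\le(M+1)^{s-1}$ parts. Finally, take $s=(K+1)N$. ■

### 4.2 Narrow Parts

Let $V=V(\mathcal B)$. For a position $i\in[l]$ and a generator $\mathbf g$, put

$$D_i(\mathbf g)=\{k\in\{0,\dots,K\}:\ (i,\mathbf g[k])\in V\}.$$

Let $\theta_i$ be the probability, for a uniformly random $\mathbf g$, that $D_i(\mathbf g)$ contains two numbers differing by at least $3$.

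**Definition 6 (Narrow and wide)** *The set $\mathcal B$ is narrow if $\frac1l\sum_i\theta_i\le K^{-2}$, and wide otherwise.*

We bound narrow sets by the random chain method of [Lubell, 1966]. For a single position, the underlying extremal problem is that of [Erdős, 1945] on families without nested sets of large difference. To combine the positions we need a product inequality, which we prove by the entropy method of [Radhakrishnan, 1997].

**Lemma 2** *Let $m\ge16K^7$, and let $k_1,\dots,k_r\in[K]$ sum to $m$. Let $\mathcal F_h$ contain a fraction $\delta_h$ of the $k_h$-subsets of $[m]$. For a uniformly random ordered partition $(T_1,\dots,T_r)$ of $[m]$ with $|T_h|=k_h$,*

$$\Pr(T_h\in\mathcal F_h\text{ for all }h)\le\prod_h\min\{1,\ \delta_h+K^{-2}\}.$$

**Proof:** Denote the probability by $\zeta$ and assume $\zeta>0$. Draw $T$ uniformly among the partitions that satisfy all the conditions. Give the blocks independent uniform times $\tau_h\in[0,1]$, and reveal them in order of decreasing time.

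Let $R_h$ be the union of the blocks with time at most $\tau_h$. It is determined by the times and the blocks revealed before $T_h$. Let $\beta_h$ be the fraction of the $k_h$-subsets of $R_h$ that lie in $\mathcal F_h$. The chain rule gives

$$H(T)\le\sum_h\mathbb E\log\left(\beta_h\binom{|R_h|}{k_h}\right).$$

For every order of the blocks, $\prod_h\binom{|R_h|}{k_h}$ is the total number of ordered partitions. Hence $\log\zeta\le\sum_h\mathbb E\log\beta_h\le\sum_h\log\mathbb E\beta_h$. Since $\beta_h\le 1$, it remains to show that $\mathbb E\beta_h\le\delta_h+K^{-2}$.

Fix $T$ and $h$, and put $k=k_h$ and $x=2K^3/m$. Let $X$ be a uniformly random $k$-subset of the random set $R_h$, so that $\mathbb E[\beta_h\mid T]=\Pr(X\in\mathcal F_h)$. Call a $k$-set $S$ *scattered* if it avoids $T_h$ and meets each block at most once.

Given $\tau_h=\tau$, a scattered $S$ lies in $R_h$ with probability $\tau^k$. Conditioned on this event as well, the mean of $|R_h|$ is at most $\tau m+2K^2$. By Jensen's inequality,

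$$\Pr(X=S\mid\tau_h=\tau)\ge\frac{\tau^k\,k!}{(\tau m+2K^2)^k}\ge\frac{k!}{m^k}\left(1-\frac x\tau\right).$$

Integrating over $\tau\ge\sqrt x$ gives $\Pr(X=S)\ge(1-2\sqrt x)\,k!/m^k$. The uniform distribution on all $k$-subsets of $[m]$ satisfies the same lower bound.

The number of scattered sets, times $k!/m^k$, is the probability that $k$ independent uniform words fall in distinct blocks other than $T_h$. This is at least $1-k^2K/m\ge1-x/2$. So the total variation distance between $X$ and a uniform $k$-subset of $[m]$ is at most $2\sqrt x+x/2\le K^{-2}$. ■

**Lemma 3** *If $\mathcal B$ is narrow and $m\ge16K^7$, then $\omega(\mathcal B)\le e^{\varepsilon m/2}\omega^*$ for every symmetric weight $\omega$.*

**Proof:** For $k\le K$, let $\delta_i(k)=\Pr(k\in D_i(\mathbf g))$. This is the fraction of $k$-sets $S$ with $(i,S)\in V$. Define

$$\sigma_i(c)=\begin{cases}\Pr\big(D_i(\mathbf g)\neq\emptyset,\ \min D_i(\mathbf g)=c\big)+\theta_i+K^{-2},&0\le c\le K,\\ c^{-2},&K<c\le m,\end{cases}$$

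and let $\bar\sigma_i(k)=\sum_{c:\,c\le k\le c+2}\sigma_i(c)$.

If $k\in D_i(\mathbf g)$, then either $\min D_i(\mathbf g)\in[k-2,k]$ or the event defining $\theta_i$ occurs. Therefore $\bar\sigma_i(k)\ge\delta_i(k)+K^{-2}$ for $k\le K$. For $k>K$ we have $\bar\sigma_i(k)\ge k^{-2}$. Narrowness gives

$$\prod_{i=1}^l\sum_c\sigma_i(c)\le\prod_{i=1}^l\left(1+(K+1)(\theta_i+K^{-2})+\frac1K\right)\le e^{5l/K}.\tag{3}$$

Fix a fertility vector $\boldsymbol\phi$. A uniform alignment with this vector can be generated from a uniform ordered partition of $[m]$. Each $i\in[l]$ with $1\le\phi_i\le K$ gets one block of size $\phi_i$. Every other position, including the null position, gets $\phi_i$ singleton blocks.

Membership in $\mathcal B$ requires each block of the first kind to form a cell of $V$. It also requires $\delta_i(0)=1$ for each $i\in[l]$ with $\phi_i=0$. Apply Lemma 2 with no condition on the blocks of the second kind. The fraction of alignments with vector $\boldsymbol\phi$ that lie in $\mathcal B$ is at most

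$$\prod_{i\in[l]:\,\phi_i\le K}\big(\delta_i(\phi_i)+K^{-2}\big)\le\prod_{i\in[l]:\,\phi_i>K}\phi_i^2\cdot\prod_{i=1}^l\bar\sigma_i(\phi_i)\le e^{2m\log K/K}\prod_{i=1}^l\bar\sigma_i(\phi_i).$$

The last step uses $\log k\le k\log K/K$ for $k\ge K$.

The final product is the sum of $\prod_i\sigma_i(c_i)$ over the windows $\mathcal W_{\mathbf c}$ that admit $\boldsymbol\phi$. Multiply by the total weight of the alignments with vector $\boldsymbol\phi$, and sum over $\boldsymbol\phi$. We get

$$\omega(\mathcal B)\le e^{2m\log K/K}\sum_{\mathbf c}\omega(\mathcal W_{\mathbf c})\prod_i\sigma_i(c_i).$$

The lemma follows from (2) and (3). ■

### 4.3 Wide Parts

We reduce from the following problem.

**Gap Matching:** The input is an integer $\kappa$ and a list of $N$ triples in $X\times Y\times Z$. The sets $X,Y,Z$ are disjoint, and each element occurs in one, two or three triples. A *matching* is a set of disjoint triples. For some constant $\alpha>0$, it is **NP**-hard to distinguish instances with a matching of size $\kappa$ from instances in which all matchings have size at most $\kappa-\alpha N$ [Kann, 1991], [Petrank, 1994].

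Let $\mathcal B$ be stable and wide, and let $V=V(\mathcal B)$. By averaging, there are $p,q\in\{0,\dots,K\}$ with $q\ge p+3$ such that $p,q\in D_i(\mathbf g)$ with probability at least $K^{-4}$, for uniform $i$ and $\mathbf g$.

Consider a tuple $(i,u_1,\dots,u_q)\in[l]\times[m]^q$. Its *low cell* is $(i,\{u_1,\dots,u_p\})$ and its *high cell* is $(i,\{u_1,\dots,u_q\})$. Its last three words form its *tail*, and the other coordinates form its *head*. Since $q\ge p+3$, the low cell depends only on the head.

The tuple is *good* if its words are distinct and both of its cells lie in $V$. Put $\rho=K^{-4}/4$. For large $m$, at least a fraction $2\rho$ of all tuples are good. Let $G\subseteq[m]^3$ be the set of tails that form a good tuple with at least a fraction $\rho$ of the heads. Then $|G|\ge\rho m^3$.

**Definition 7 (Placement)** *A placement of a Gap Matching instance assigns a word $\pi(v)$ to each element $v$ and a head to each triple. The triple $(x,y,z)$ thereby obtains the tuple with its own head and the tail $(\pi(x),\pi(y),\pi(z))$. The placement is good if all $N$ tuples are good.*

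For a random variable $\xi$ in a finite product set $\Omega$, its *deficiency* is $\operatorname{def}(\xi)=\log|\Omega|-H(\xi)$. This is its relative entropy with respect to the uniform distribution, and it does not increase when coordinates are dropped. The next lemma is an entropy form of dependent random choice for hypergraphs (see [Conlon *et al.*, 2009]).

**Lemma 4** *Given $V$, $p$ and $q$, one can sample in polynomial time a good placement with deficiency at most $29N\Lambda$, where $\Lambda=\log(1/\rho)$.*

**Proof:** Draw an *anchor* $(u_X,u_Y,u_Z)$ uniformly from $G$. Then make the following choices, each with fresh randomness.

1. For $x\in X$, draw $\pi(x)$ uniformly from $L_x=\{u:(u,u_Y,u_Z)\in G\}$.
2. For $y\in Y$, draw $\pi(y)$ uniformly from the set $L_y$ of words $u$ with $(\pi(x),u,u_Z)\in G$ for all triples $(x,y,z)$ containing $y$.
3. For $z\in Z$, draw $\pi(z)$ uniformly from the set $L_z$ of words $u$ with $(\pi(x),\pi(y),u)\in G$ for all triples $(x,y,z)$ containing $z$.
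4. For each triple, draw a head uniformly among those that make its tuple good.

We always have $u_X\in L_x$, $u_Y\in L_y$ and $u_Z\in L_z$. So the procedure never gets stuck, and it produces a good placement.

Let $\eta_v=\mathbb E\log(m/|L_v|)$. Call a set of elements *closed* if, with each $v$, it contains the elements whose images are used to define $L_v$. By the chain rule, the anchor together with the images of a closed set has deficiency at most $\Lambda+\sum_v\eta_v$, where the sum is over that set.

If a random word $u$ always lies in a set $L(\xi)\subseteq[m]$, then

$$\mathbb E\log\frac{m}{|L(\xi)|}\le\log m-H(u\mid\xi)\le\operatorname{def}(\xi,u).$$

We apply this inequality with $u=u_X$, $u_Y$ and $u_Z$ in turn.

- The anchor determines $L_x$, so $\eta_x\le\Lambda$.
- The anchor and the images of at most three elements of $X$ determine $L_y$, so $\eta_y\le4\Lambda$.
- The images of a closed set with at most three elements of $Y$ and nine of $X$ determine $L_z$, so $\eta_z\le(1+12+9)\Lambda=22\Lambda$.

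Each head adds at most $\Lambda$ to the deficiency. Since $|X|,|Y|,|Z|\le N$, the total is at most $(1+28N)\Lambda$. ■

Fix a matching $\mathcal M$. Under a placement, the *wanted cell* of a triple is its high cell if the triple is in $\mathcal M$, and its low cell otherwise. A triple is *repeated* if its position equals that of an earlier triple in the list.

**Lemma 5** *Let $\beta>0$ be constant and draw a placement as in Lemma 4. With probability $1-o(1)$, there is an $\mathbf a\in\mathcal B$ such that fewer than $\beta N$ triples are repeated or have a wanted cell not used by $\mathbf a$. The error term is uniform over instances and matchings.*

**Proof:** For an arbitrary placement, scan the triples in order, starting with $P=\emptyset$. Declare the current triple *lost* in either of two cases:

- it is repeated;
- the words listed for its wanted cell are distinct, and this cell lies in $V\setminus V(\mathcal B[P])$.

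If the triple is not repeated and its wanted cell lies in $V(\mathcal B[P])$, add the cell to $P$. Throughout the scan, $|P|\le N$ and $\mathcal B[P]\ne\emptyset$. For a good placement, the final $P$ contains the wanted cell of every triple that is not lost. It therefore suffices to bound the probability of the event $E$ that at least $\beta N$ triples are lost.

First let the placement be uniformly random. The wanted cells of different triples are read from disjoint sets of coordinates, because low cells use only heads and the triples of $\mathcal M$ are disjoint. A given cell $(i,S)$ of the appropriate size $k$ appears with probability $k!/(lm^k)\le\nu(i,S)$. By stability, the probability that a triple is lost, given the scan so far, is at most $1/N+N/l\le2/N$. Hence $E$ has probability at most

$$\zeta=2^N(2/N)^{\beta N}.$$

Now use the distribution of Lemma 4. The data processing inequality for relative entropy, applied to the indicator of $E$, gives

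$$\Pr(E)\le\frac{29N\Lambda+\log2}{\log(1/\zeta)}=O\!\left(\frac1{\log N}\right).\qquad■$$

### 4.4 The Reduction

**Proof of Theorem 2:** By Lemma 1, for large $N$ some stable part $\mathcal B\subseteq\mathcal A_m$ has weight greater than $e^{\varepsilon m/2}\omega_m^*$. By Lemma 3, this part is wide. Our advice consists of $l$, $V(\mathcal B)$, $p$, $q$ and the advice of the search algorithm. It has polynomial length because $K$ is constant.

*The score.* Given a Gap Matching instance with $N$ triples, draw a placement by Lemma 4. For each non-repeated triple, let $(i,H_i)$ be its high cell, and set

$$b_i(p)=p,\qquad b_i(q)=q-1,\qquad b_i(k)=q\ \text{ for } k\notin\{p,q\}.$$

For all other $i\in[l]$, set $H_i=\emptyset$ and $b_i\equiv0$. Define

$$s_i(S)=|S\cap H_i|-b_i(|S|),\qquad s(\mathbf a)=\sum_{i=1}^l s_i(S_i(\mathbf a)).$$

At the position of a non-repeated triple, the high cell scores $1$ and the low cell scores $0$. Every set other than $H_i$ scores between $-K$ and $0$ there. At all other positions the score is $0$.

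*The tables.* Let all source and target words be distinct, and let $\Gamma=2^{m+1}$. Put $\mathtt p_0=\mathtt p_1=1/2$, $\mathtt d\equiv1/m$ and

$$\mathtt t(f_j|e_i)=\frac{\Gamma^{\mathbf 1[j\in H_i]}}{m\Gamma},\qquad \mathtt t(f_j|\mathtt{NULL})=\frac1{m^2\Gamma},\qquad \mathtt n(k|e_i)\propto\frac{\Gamma^{-b_i(k)}}{k!}\quad(0\le k\le m).$$

The remaining translation mass goes to a vocabulary item that does not occur in $\mathbf f$. Then (1) equals a positive constant times $F_0(\phi_0)\,\Gamma^{s(\mathbf a)}$. On $\mathcal U$ we have $2^{-m}\le F_0(\phi_0)\le1$. Since $s$ is an integer, the search algorithm returns an alignment of maximum score in $\mathcal A_m$. We accept if this score exceeds $\kappa-\alpha N$.

*Soundness.* In any alignment, the positions that score $1$ receive their sets $H_i$, so these sets are disjoint. Two triples with a common element $v$ have the common word $\pi(v)$ in their high cells. Thus the positions that score $1$ correspond to a matching. If all matchings have size at most $\kappa-\alpha N$, we never accept.

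*Completeness.* Let $\mathcal M$ be a matching of size $\kappa$, and apply Lemma 5 with $\beta=\alpha/(K+1)$. If no triple were repeated and every wanted cell were used, the score would be $\kappa$. Each exceptional triple lowers it by at most $K+1$. So with probability $1-o(1)$, some alignment of $\mathcal B$ has score greater than $\kappa-\alpha N$, and we accept.

The uniform choices can be simulated by fair coins with negligible error. We have solved Gap Matching in randomized polynomial time with polynomial advice. Amplifying and fixing the random bits [Adleman, 1978] gives $\mathbf{NP}\subseteq\mathbf{P/poly}$. ■

## 5 Viterbi Alignment

We now optimize over the whole space, for arbitrary $l$ and $m$, and allow the subspaces to depend on the fertility tables. We use the convention $\log0=-\infty$.

**Definition 8 (Tame)** *A long chord of a function $F\ge0$ is a pair $(p,q)$ with $q\ge p+3$ and $F(p),F(q)>0$ such that*

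$$\log F(k)<\frac{(q-k)\log F(p)+(k-p)\log F(q)}{q-p}\quad\text{for all }p<k<q.$$

*The function is tame if it has no long chord. A fertility table $\mathtt n$ is tame if $k!\,\mathtt n(k)$ is tame.*

Every log-concave function with interval support is tame. This includes $F_0$, since its consecutive ratios are proportional to $\frac{m-2k}{m-k}\cdot\frac{m-2k-1}{k+1}$, which decreases. Tameness is much weaker than log-concavity. For example, a positive $F$ on $\{0,1,2,3\}$ is tame exactly when $F(1)^3\ge F(0)^2F(3)$ or $F(2)^3\ge F(0)F(3)^2$.

**Theorem 5**

*(a) If all fertility tables of a Model 3 instance are tame, a Viterbi alignment can be found in polynomial time. The translation and distortion tables may be arbitrary.*

*(b) For every fixed rational fertility table of finite support that is not tame, Viterbi Alignment is $\mathbf{NP}$-hard even when all target words have this table.*

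Call $k$ a *dip* of $F$ if $F(k)^2<F(k-1)F(k+1)$. If $F(\phi)>0$, the *run* of $F$ at $\phi$ is the set of all $k\equiv\phi\pmod 2$ such that every integer of the other parity between $\phi$ and $k$ is a dip.

Let $\mathbf a$ have positive probability. A *neighbouring subspace* of $\mathbf a$ fixes the fertilities of two positions in $\{0,\dots,l\}$ to arbitrary values. It confines every other position $i$ to the run of $F_i$ at $\phi_i$.

**Algorithm 1** Viterbi Alignment for Tame Tables

1. Find an alignment $\mathbf a$ of positive probability. If none exists, output any alignment.
2. Find the best alignment $\mathbf a'$ in the neighbouring subspaces of $\mathbf a$.
3. If $\mathbf a'$ is better than $\mathbf a$, set $\mathbf a\leftarrow\mathbf a'$ and return to step 2. Otherwise output $\mathbf a$.

**Lemma 6** *For tame tables, steps 1 and 2 take polynomial time.*

**Proof:** Step 1 asks for a subgraph of the bipartite graph $\{(j,i):w(j,i)>0\}$ in which each word has degree $1$ and position $i$ has degree in the support of $F_i$. By tameness, successive members of each support differ by at most $2$. Degree constraints of this kind can be solved in polynomial time [Cornuéjols, 1988].

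For step 2, observe that $\log F$ is concave along a run. Otherwise some member $k$ lies strictly below the chord from $k-2$ to $k+2$. The dips $k\pm1$ then lie strictly below it too, so it is a long chord.

Represent a run $\{r,r+2,\dots,r+2s\}$ by $r$ single slots and $s$ pairs of slots. A fixed fertility is the case $s=0$. Join words to slots with the weights $w(j,i)$. Join the two slots of the $h$th pair with weight $F(r+2h-2)/F(r+2h)$. By concavity, these weights are non-decreasing in $h$.

In a perfect matching, fertility $r+2u$ means that $s-u$ pairs are matched internally. The best choice is the last $s-u$ pairs, whose weights multiply to $F(r+2u)/F(r+2s)$. So a perfect matching of maximum product gives the best alignment in the subspace. There are $O(l^2m^2)$ subspaces to search. ■

To measure progress we use the following result. It is [Kobayashi, 2022, Lemma 3.4], applied to degree sequences of subgraphs (Example 1.3 there) at the zero vector, and it refines a result of [Dudycz and Paluch, 2018]. It is stated there for integer weights, and the real case follows by scaling and approximation.

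**Lemma 7 (Kobayashi)** *In a graph with edge set $E$, give each vertex $v$ a real weight $\mu_v$ and a finite set $B_v\ni0$ of nonnegative integers whose successive members differ by at most $2$. Call $X\subseteq E$ feasible if $\deg_X(v)\in B_v$ for all $v$, and let its value be $\sum_v\mu_v\deg_X(v)$. Suppose some feasible set has value $\Delta>0$. Then there is a feasible $X$ of value at least $\Delta/|E|$ such that, for all but at most two vertices, $B_v\cap[0,\deg_X(v)]$ contains no two consecutive integers.*

This lemma concerns linear objectives. We reach the nonlinear fertility terms through their concave majorants.

**Lemma 8** *Suppose the tables are tame, $\mathbf a$ has positive probability, and the log-probability of a Viterbi alignment $\mathbf a^*$ exceeds that of $\mathbf a$ by $\Delta>0$. Then step 2 gains at least $\Delta/(4m)$ in log-probability.*

**Proof:** Draw an arc from $a_j$ to $a_j^*$ for each word with $a_j\ne a_j^*$. Decompose these arcs into directed cycles and paths. Each path runs from a position with $\phi_i>\phi_i^*$ to a position with $\phi_i<\phi_i^*$, and position $i$ is an end of exactly $d_i=|\phi_i^*-\phi_i|$ paths. To *apply* a path or cycle is to realign its words as in $\mathbf a^*$.

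Applying all the cycles leaves the fertilities unchanged. If this gains at least $\Delta/2$, we are done. Otherwise, applying all the paths gains more than $\Delta/2$.

Form a graph whose vertices are the paths and the positions with $d_i>0$, and join each path to its two ends. This graph has at most $2m$ edges. A path gets the set $B=\{0,2\}$, and its weight is half the change it causes in $\sum_j\log w(j,a_j)$. For a position $i$, put

$$\psi_i(k)=\log F_i(\phi_i\pm k)-\log F_i(\phi_i)\qquad(0\le k\le d_i),$$

with the sign that moves towards $\phi_i^*$. Let $\mu_i=\psi_i(d_i)/d_i$. Let $B_i$ be the set of integers at which $\psi_i$ equals its least concave majorant on $[0,d_i]$.

Then $0,d_i\in B_i$, and $\psi_i(k)\ge\mu_ik$ for all $k\in B_i$. Between successive members of $B_i$, the majorant is linear and $\psi_i$ lies strictly below it. By tameness, successive members differ by at most $2$. When they differ by $2$, the skipped fertility is a dip.

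The full edge set is feasible and has value greater than $\Delta/2$. Take $X$ from Lemma 7 and apply the paths it selects. Since $\psi_i(k)\ge\mu_ik$ on $B_i$, the gain is at least the value of $X$, hence at least $\Delta/(4m)$. For all but at most two positions of the graph, $B_i\cap[0,\deg_X(i)]=\{0,2,\dots,\deg_X(i)\}$, so the new fertility lies in the run at $\phi_i$. The new alignment therefore belongs to a neighbouring subspace. ■

### 5.1 Time Complexity

**Proof of Theorem 5(a):** Let $L$ be the input length. Every probability (1) is a rational of length polynomial in $L$. So the initial gap $\Delta$ is at most $L^{O(1)}$, and every nonzero gap is at least $2^{-L^{O(1)}}$. By Lemma 8, each iteration multiplies the gap by at most $1-1/(4m)$. The gap is therefore zero after polynomially many iterations. By Lemma 6, each iteration takes polynomial time. ■

### 5.2 Hardness

**Proof of Theorem 5(b):** We adapt the classical hardness argument for degree constraints with long gaps [Lovász, 1972], [Cornuéjols, 1988]. Let $(p,q)$ be a long chord of $F(k)=k!\,\mathtt n(k)$, and let $r=q-p$. Exact cover by $r$-sets is **NP**-hard for $r=3$ [Garey and Johnson, 1979], and by padding for every fixed $r\ge3$.

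Take $r$-sets $E_1,\dots,E_l$ in a universe of size $rs$. The words are the elements of the universe, together with $p$ private words for each $i$. Let $\mathtt t(\cdot|e_i)$ be uniform on $E_i$ and the private words of $i$. Let the distortions be uniform, let $\mathtt p_0=\mathtt p_1=1/2$, and let the null word produce none of these words.

Every alignment of positive probability has $\phi_0=0$, $p\le\phi_i\le q$ for $i\in[l]$, and $\sum_i\phi_i=pl+rs$. Its probability is a known constant times $\prod_{i\in[l]}F(\phi_i)$. By the chord inequality, this product is at most $F(q)^sF(p)^{l-s}$, with equality exactly when every $\phi_i$ is $p$ or $q$. Equality can be attained if and only if an exact cover exists. ■

## 6 Conclusions

Unless $\mathbf{NP}\subseteq\mathbf{P/poly}$, fertility windows attain the optimal exponential rates for both the size and the covering number of table-independent searchable subspaces of Model 3 with $l=O(m)$. We do not know whether a searchable subspace can exceed the largest window by a superpolynomial factor.
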